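# Near-Optimal Task Selection for Offline Contextual Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual Bayesian optimization, several optimization tasks share one budget, and the agent decides which task receives each evaluation. The standard method, Multi-Task Thompson Sampling (MTS), picks the task whose sampled regret is largest. We ask how close a rule based on current regrets can come to the best possible division of the budget. For independent tasks, we show that it suffices to pick each task with probability proportional to its posterior expected regret. For all priors and all single-task optimizers, the regret of this rule after $3T$ evaluations is at most $1.7$ times that of the optimal adaptive allocation of $T$ evaluations. More generally, the best ratio that a regret-based rule can guarantee with $N$ evaluations is infinite for $N\le 2T-2$ and is $1+\Theta(T/N)$ for $N\ge 2T-1$. MTS has no such guarantee. Even with a correct Gaussian process prior and an arbitrarily larger budget, it can lose to round robin by a factor linear in the number of tasks. We also locate the rate of regret decay at which MTS stops being safe in an exactly solvable model, and we bound the regret of the proportional rule for correlated tasks.

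## 1 Introduction

Offline contextual optimization is the problem of finding a good action for each of several tasks, using a simulator that can be run on any task we like. Char et al. [2019] studied it in order to tune tokamak controls for different plasma states. Evaluations are expensive and the quality of the final policy is a weighted sum over tasks, so much depends on how the budget is divided. Their algorithm, MTS, draws a reward function from the posterior and works on the task in which that draw shows the most room for improvement.

Room for improvement does not tell us what the improvement will cost. Two kinds of task show the difficulty:

- **Stubborn tasks.** A rough reward landscape may keep a large regret for as long as we can afford to search it. A rule that follows the largest regret will neglect the other tasks.
- **Delayed tasks.** A task may show no progress for many evaluations and then be solved. A rule that follows recent progress will give up too soon.

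The best allocation tells these apart by planning over the joint posterior of all tasks, with knowledge of the horizon. It is natural to ask how much is lost by not planning at all.

In this paper, we show that little is lost if the maximum over tasks is replaced by a proportional draw. We call this rule Proportional Task Sampling (PTS). For independent tasks, PTS is within a constant factor of the optimal adaptive allocation of $T$ evaluations once it has made $2T-1$ evaluations, and the factor then tends to one (Theorem 1). The bound has no additive term and no dependence on the number of tasks, and it assumes nothing about the shape of the learning curves. No rule based on regrets can lower the threshold $2T-1$ or improve the order of the excess regret (Theorem 2).

We then turn to MTS. Char et al. found experimentally that active task selection can hurt when the model misjudges task difficulty. We show that it can hurt when the model is exactly right (Theorem 3). In a model where regret decays like $n^{-\alpha}$, MTS beats round robin asymptotically on every collection of tasks precisely when $\alpha\ge1$ (Theorem 4). We close with a bound for PTS on correlated tasks (Theorem 5).

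## 2 Related Work

The setting and MTS are taken from Char et al. [2019], who bound a normalized regret in terms of the maximum information gain. Li et al. [2023] give a confidence-bound method that controls the worst task, with only logarithmic explicit dependence on the number of tasks. Chang et al. [2026] analyze a version of MTS within a collaborative method. For unstructured bandits with task weights $\omega$, Shahverdikondori et al. [2026] show that the minimax regret has order $\|\omega\|_{2/3}\sqrt{|\mathcal A|/N}$ and is attained by a fixed allocation. Brunskill et al. [2026] optimize a nonadaptive design for linear rewards. These results compare regret with a rate or a design criterion. We compare it with the regret of the best adaptive allocation for the prior at hand.

Benchmarks of this kind appear in budgeted learning [Guha and Munagala, 2007, Guha, 2026]. There one obtains a constant fraction of the optimal *reward*, which gives no multiplicative control of regret. Extra budget has been used to obtain guarantees for minimization in stochastic probing [Wang et al., 2022] and for the aggregate error of thresholding bandits [Tao et al., 2019]. Those arguments concern particular observation models and losses.

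Sampling in proportion to current cost is the idea behind $k$-means++ [Arthur and Vassilvitskii, 2007], and Theorem 1 is inspired by its guarantees with extra centers [Aggarwal et al., 2009, Wei, 2016, Makarychev et al., 2020]. The last of these works also uses exponential clocks. The new obstacle here is that the competitor is adaptive. What it spends on one task depends on observations from other tasks that we may not have seen, and this is what forces the budget to double.

## 3 Proportional Sampling for Multi-Task Optimization

### 3.1 Preliminaries

Let $\mathcal X$ be a set of $K$ tasks with weights $\omega(x)\ge0$, and let $\mathcal A$ be the set of actions. The reward $f:\mathcal X\times\mathcal A\to\mathbb R$ is drawn from a known prior with $\mathbb E\max_a|f(x,a)|<\infty$. In round $t$ we choose $(x_t,a_t)$ and observe $f(x_t,a_t)$, possibly with independent noise. The *simple regret* of task $x$ is
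$$r_x=\omega(x)\Big(\max_a f(x,a)-f(x,\hat a(x))\Big).$$
By default, $\hat a(x)$ is the best action evaluated for $x$, or the worst action if none has been evaluated. Then $\sum_x r_x$ is the total simple regret of Char et al., before normalization. In the *risk-neutral* version, $\hat a(x)$ maximizes the posterior mean. We write $L_N(\pi)$ for the expected total simple regret of a method $\pi$ after $N$ rounds.

Until Section 5, tasks are independent. Each task has its own *base optimizer*, which chooses actions using only that task's data and its own randomness. The main example is Thompson sampling (TS), which plays the maximizer of a posterior draw.

Imagine each base optimizer run forever in advance, so that selecting a task reveals its next evaluation. Let $\mathcal F^x_n$ be generated by the first $n$ evaluations of task $x$, let $r_x(n)$ be the regret at that point, and set
$$R_x(n)=\mathbb E[r_x(n)\mid\mathcal F^x_n].$$
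Each $R_x$ is a nonnegative supermartingale. For the default regret, this holds because $r_x(n)$ is nonincreasing. For the risk-neutral regret, it holds because the largest posterior mean is a submartingale.

An *allocation rule* chooses the next task from all data seen so far and an independent random seed. Our benchmark is
$$\mathrm{OPT}_T=\inf_\pi L_T(\pi),$$
where $\pi$ ranges over all allocation rules. These rules use the given base optimizers, but they may know $T$ and the priors and may plan arbitrarily far ahead.

### 3.2 Proportional Task Sampling

---

**Algorithm 1** Proportional Task Sampling (PTS)

**Input:** capital $N$, a prior and a base optimizer for each task.
Set $n_x=0$ for all $x$.
**for** $t=1$ **to** $N$ **do**
  Draw $x_t=x$ with probability $R_x(n_x)/\sum_y R_y(n_y)$, or uniformly if the sum is $0$.
  Evaluate the next action of the base optimizer for $x_t$.
  Increase $n_{x_t}$ by one and update the posterior.
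**end for**
**Output:** the recommended action for each task.

---

The score $R_x$ is the posterior mean of the quantity that MTS samples. Only one score changes in each round, and the horizon plays no part in the choices.

**Theorem 1.** *For independent tasks, any base optimizers, either notion of regret, and every $T\ge1$,*
$$L_N(\mathrm{PTS})\le(1+4e)\,\mathrm{OPT}_T\qquad\text{if }N\ge2T-1,\tag{1}$$
$$L_N(\mathrm{PTS})\le\Big(1+\sum_{i=1}^T\frac1{N-2T+i}\Big)\mathrm{OPT}_T\qquad\text{if }N\ge2T.\tag{2}$$
*In particular, $L_{3T}(\mathrm{PTS})\le(1+\ln2)\,\mathrm{OPT}_T$, and $L_N(\mathrm{PTS})\le(1+23T/N)\,\mathrm{OPT}_T$ for all $N\ge2T-1$.*

The proof is in Appendix A. Informally, most evaluations of PTS go to tasks on which the competitor has already stopped, so those tasks must hold most of the remaining regret. On them, PTS has done at least as much work as the competitor.

The proof uses only that the $R_x$ are nonnegative supermartingales in independent filtrations. It therefore covers a separate hierarchical prior on the lengthscale of each task. It also covers any sum of independent Bayes risks, such as those arising in estimation or quadrature. If the scores are known only up to a factor $\kappa$, the excess terms in (1) and (2) are multiplied by $\kappa$.

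### 3.3 Lower Bounds

Suppose that in each round a rule is shown the posterior distribution of every task's simple regret. Call the rule *regret-based* if it uses only these distributions (past and present), its own past choices, the numbers $K,T,N$, and randomness. PTS and round robin are regret-based. So are the rules that pick the largest expected or the largest sampled regret.

**Theorem 2.** *Fix $T$, $N$ and a regret-based rule $\pi$. The following hold with independent tasks, noiseless observations and TS as the base optimizer.*

1. *If $T\ge2$ and $N\le2T-2$, then for every $C$ there is a prior with $L_N(\pi)>C\cdot\mathrm{OPT}_T$.*
2. *If $N\ge T$, there is a prior with $L_N(\pi)>\big(1+\frac T{4N}\big)\mathrm{OPT}_T$.*

The priors, given in Appendix B, have finite support. Together, Theorems 1 and 2 determine exactly when a regret-based rule can have a finite ratio. In that range they determine the best excess ratio up to a constant factor.

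## 4 Variation in Difficulty under MTS

In each round, MTS draws $\tilde f$ from the posterior and selects the task maximizing
$$\omega(x)\Big(\max_a\tilde f(x,a)-\max_{a\text{ evaluated for }x}\tilde f(x,a)\Big).$$
It then evaluates the maximizer of $\tilde f$ on that task. In this section $\omega\equiv1$, observations are noiseless, and MTS starts with one random evaluation per task. We write RR for round robin with TS. Proofs are in Appendix C.

**Theorem 3.** *For every $K\ge2$ and $N\ge K$, there is a Gaussian process (GP) prior with independent tasks and finitely many actions such that*
$$L_N(\mathrm{MTS})\ge0.3\,(K-1)\qquad\text{and}\qquad L_{2K}(\mathrm{RR})\le3.$$

On the same prior, Theorem 1 gives $L_{6K}(\mathrm{PTS})\le5.1$. The example contains one stubborn task, and we next ask how stubborn a task must be to cause harm.

**A solvable model.** Let $f(x,a)=-c_xU_{x,a}^{\alpha}$, where $c_x,\alpha>0$ and the $U_{x,a}$ are independent and uniform on $[0,1]$. We take $|\mathcal A|\to\infty$ before $N\to\infty$, as in bandits with infinitely many arms [Berry et al., 1997]. A task evaluated $n$ times then has expected regret asymptotic to $\Gamma(1+\alpha)c_xn^{-\alpha}$.

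**Theorem 4.** *In this model, with independent standard exponential variables $Z_x$,*
$$\lim_{N\to\infty}\frac{L_N(\mathrm{MTS})}{L_N(\mathrm{RR})}=\frac{K+\alpha}{(1+\alpha)K^{\alpha}}\cdot\frac{\mathbb E\big[(\sum_xc_x^{1/\alpha}Z_x)^{\alpha}\big]}{\Gamma(1+\alpha)\sum_xc_x}.\tag{3}$$
*If $\alpha\ge1$, this is less than $1$ for every $K\ge2$ and all scales $c_x$. If $\alpha<1$, its supremum over the scales is*
$$\frac{K+\alpha}{(1+\alpha)K^\alpha}\ \ge\ \frac{K^{1-\alpha}}{1+\alpha}.$$

MTS drives all regrets toward a common level. This pays when regret falls at least as fast as $1/n$, but it can be costly at slower rates such as $n^{-1/2}$. The favorable synthetic experiments of Char et al. use smooth noiseless functions, for which fast decay is plausible, although Theorem 4 does not cover those priors.

## 5 Application to Correlated Tasks

PTS also applies to correlated tasks. We compute the scores from the joint posterior, draw a task, and choose its action from a fresh posterior sample.

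Theorem 1 cannot hold in this generality. Suppose that task 1 rewards a single uniformly random action, and that task 2 is a constant equal to the index of that action. Two evaluations solve both tasks, yet PTS ignores task 2 until task 1 is solved. For GPs, however, PTS adapts to both the weights and the shared structure.

For $B\subseteq\mathcal X$, let $\omega(B)=\sum_{x\in B}\omega(x)$. Let $\gamma_N(B)$ be the largest mutual information between $f$ and $N$ observations at fixed points of $B\times\mathcal A$.

**Theorem 5.** *Let $\mathcal A$ be finite, let $f$ be a GP with variances at most $1$, and let the noise be $\mathcal N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. For the risk-neutral regret, PTS with TS satisfies*
$$L_N(\mathrm{PTS})\le\sqrt{\frac{4\ln|\mathcal A|}{N\ln(1+\sigma_\epsilon^{-2})}}\ \min_{\mathcal P}\Big(\sum_{B\in\mathcal P}\omega(B)^{2/3}\gamma_N(B)^{1/3}\Big)^{3/2},$$
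*where the minimum is over all partitions $\mathcal P$ of $\mathcal X$.*

The proof is in Appendix D. Taking one block gives order $\omega(\mathcal X)\sqrt{\gamma_N(\mathcal X)\ln|\mathcal A|/N}$, with no explicit dependence on $K$. Taking singletons and using $\gamma_N(\{x\})\le\frac{|\mathcal A|}2\ln(1+N\sigma_\epsilon^{-2})$ gives $\|\omega\|_{2/3}\sqrt{|\mathcal A|/N}$ up to logarithms. This is the Bayesian counterpart of the rate of Shahverdikondori et al. [2026]. PTS obtains both bounds, and the bound for every intermediate grouping, without being given a partition.

## 6 Conclusion

For independent tasks, drawing a task in proportion to its expected regret is nearly as good as optimal planning. The price is a doubled budget, and every regret-based rule must pay it. Following the largest regret can be much worse than dividing the budget evenly, even under a correct model.

Our benchmark fixes the base optimizers, so the choice of actions within a task remains a separate problem. We have not determined the best constants in Theorem 1, and we have not tested PTS empirically.

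# Appendix

## A Proof of Theorem 1

The case $K=1$ is immediate because $N\ge T$, so let $K\ge2$. Fix an allocation rule $\pi$ and write $L=L_T(\pi)$. Let $m_x$ be the number of evaluations it gives to $x$, so that $\sum_xm_x=T$. It suffices to prove (1) and (2) with $L$ in place of $\mathrm{OPT}_T$.

**Stopping times.** Let $\mathcal G^y_j$ be generated by $\mathcal F^y_j$, the complete data of all other tasks, and the seed. This information lets us run a rule until it requests evaluation $j+1$ of $y$. Hence it determines whether and when that request is made. In particular, $m_y$ is a stopping time for $(\mathcal G^y_j)_j$.

Define $I_y(k)=R_y(k)-\mathbb E[R_y(k+1)\mid\mathcal F^y_k]\ge0$. Independence and optional stopping give, for any allocation rule,
$$\mathbb E\,r_y(m_y)=\mathbb E\,R_y(m_y)=\mathbb E\,R_y(0)-\mathbb E\sum_{k<m_y}I_y(k).\tag{4}$$
Independence also shows that the sum of the current scores is a supermartingale along any allocation rule.

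We may assume that all scores are positive. Otherwise, prove the result for $R_x+\eta$ and let $\eta\downarrow0$. Given the data, the probability of each task sequence under PTS converges to its value at $\eta=0$, and dominated convergence applies.

**Clocks.** Let $Z_{x,k}$ be standard exponential variables, independent of each other, of the data, and of the seed of $\pi$. Task $x$ *rings* at the times
$$s_x(j)=\sum_{k<j}\frac{Z_{x,k}}{R_x(k)},\qquad j\ge1,$$
and we put $s_x(0)=0$. These times tend to infinity, since a nonnegative supermartingale is almost surely bounded. By memorylessness, evaluating tasks in the order in which they ring is PTS. Let $n_y$ be the number of rings of $y$ among the first $N$ rings.

For $j<m_y$, let $p(y,j)$ be the number of evaluations that $\pi$ gives to other tasks before its evaluation $j+1$ of $y$. Then $p(y,j)$ is nondecreasing in $j$, and $m_y\le T-p(y,j)$. Define
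$$\theta(y,j)=\text{the time of ring number }N-T+p(y,j)+1\text{ among the tasks other than }y.$$
If round $i$ of $\pi$ is its evaluation $j+1$ of $y$, then $i=p(y,j)+j+1$. In that case we write $s_i=s_y(j+1)$ and $\theta_i=\theta(y,j)$.

The first lemma charges the excess regret of PTS to the rounds of $\pi$.

**Lemma 1.** *Let $\varphi(s,\theta)\ge0$ vanish for $s>\theta$, be nonincreasing in $\theta$ on $[s,\infty)$, and satisfy $\int_0^\theta\varphi(s,\theta)\,ds=1$ for all $\theta>0$. Then*
$$L_N(\mathrm{PTS})-L\le\mathbb E\sum_{i=1}^T\varphi(s_i,\theta_i).$$

*Proof.* For $j<m_y$, let
$$D(y,j)=\int_{s_y(j)}^{s_y(j+1)}\varphi(s,\theta(y,j))\,ds.$$
We claim that
$$n_y<m_y\quad\Longrightarrow\quad\sum_{j\le n_y}D(y,j)\ge1.\tag{5}$$
If $n_y<m_y$, then the other tasks account for
$$N-n_y\ge N-m_y+1\ge N-T+p(y,n_y)+1$$
of the first $N$ rings. Thus $\theta(y,n_y)<s_y(n_y+1)$. Let $j^*\le n_y$ be the first index with $\theta(y,j^*)<s_y(j^*+1)$, and put $\theta^*=\theta(y,j^*)$. For $j<j^*$ we have $s_y(j+1)\le\theta(y,j)\le\theta^*$. Monotonicity of $\varphi$ now gives
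$$\sum_{j\le j^*}D(y,j)\ge\int_0^{s_y(j^*+1)}\varphi(s,\theta^*)\,ds=1,$$
which proves (5).

Let $Q_y(j)=\sum_{k=j}^{T-1}I_y(k)$. This is nonincreasing in $j$, and $\mathbb E[Q_y(j)\mid\mathcal F^y_j]\le R_y(j)$. Applying (4) to both rules and then using (5),
$$\mathbb E\,R_y(n_y)-\mathbb E\,R_y(m_y)\le\mathbb E\big[Q_y(n_y)\mathbf 1\{n_y<m_y\}\big]\le\sum_{j<T}\mathbb E\big[\mathbf 1\{j<m_y\}Q_y(j)D(y,j)\big].$$
The variable $\mathbf 1\{j<m_y\}D(y,j)$ is determined by $\mathcal G^y_j$ and the clock variables. Conditioning on these, we may replace $Q_y(j)$ by $R_y(j)$ in the upper bound.

Next condition on $\mathcal G^y_j$ and all clock variables except $Z_{y,j}$. This fixes $\mathbf 1\{j<m_y\}$, $s_y(j)$ and $\theta(y,j)$. For an exponential variable $X$ of rate $R$ and any $g\ge0$,
$$R\;\mathbb E\int_0^Xg(u)\,du=\mathbb E\,g(X).\tag{6}$$
Hence the $j$th term is at most $\mathbb E[\mathbf 1\{j<m_y\}\varphi(s_y(j+1),\theta(y,j))]$. Summing over $y$ and $j$ proves the lemma. ∎

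**Restarted clocks.** Let $\tau_1<\tau_2<\cdots$ list the times $s_x(m_x+k)-s_x(m_x)$, for $x\in\mathcal X$ and $k\ge1$, and put $\tau_0=0$. Let $\ell(s)=|\{i:s_i>s\}|$ and $d=N-2T+1\ge0$. Then
$$s_i\le\theta_i\quad\Longrightarrow\quad\tau_{d+i+\ell(\theta_i)}\le\theta_i.\tag{7}$$
To see this, note that by time $\theta_i$ the other tasks have rung $N-T+p(y,j)+1$ times, and $y$ has rung at least $j+1$ times. This makes at least $N-T+i+1$ rings. Exactly $T-\ell(\theta_i)$ of the rings so far are among $s_1,\dots,s_T$. The rest have the form $s_x(m_x+k)$ with $k\ge1$, and restarting only moves them earlier.

**Lemma 2.**

*(a) For $J\ge2$, $\mathbb E[1/\tau_J]\le L/(J-1)$.*

*(b) If $H\le T$ and $b_1\ge\dots\ge b_H>0$ are functions of $s_1,\dots,s_T$, then*
$$\mathbb E\sum_{q\le H}\frac{\mathbf 1\{\tau_q\le b_q\}}{b_q}\le L.$$

*Proof.* Condition on all data and the seed of $\pi$. This fixes $m$, and the clock variables with $k\ge m_x$ are independent of the $T$ clock variables with $k<m_x$. So the restarted tasks ring in the order given by PTS started from $m$. Let $S_k$ be the sum of the scores after running $\pi$ and then $k$ steps of PTS. The jump-chain description of exponential clocks gives
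$$\tau_J=\sum_{k<J}Z'_k/S_k,$$
where the $Z'_k$ are independent standard exponentials.

The $Z'_k$ and the $T$ clock variables of $\pi$, listed in the order of its rounds, are jointly independent of the data, the seed and the restarted task sequence. Let $\mathcal H_k$ be generated by all these exponentials and the history of the run through step $k$ of PTS. Then $(S_k)$ is a nonnegative $(\mathcal H_k)$-supermartingale with $\mathbb ES_0=L$. The $s_i$ are $\mathcal H_0$-measurable, and $\tau_q$ is $\mathcal H_{q-1}$-measurable.

(a) Put $Y=\sum_{k<J}Z'_k$. Cauchy–Schwarz gives $1/\tau_J\le Y^{-2}\sum_{k<J}Z'_kS_k$. By symmetry,
$$\mathbb E[Z'_k/Y^2]=\frac{\mathbb E[1/Y]}{J}=\frac1{J(J-1)}.$$
The claim follows from independence and $\mathbb ES_k\le L$.

(b) Let $w_q$ be the length of $[\tau_{q-1},\tau_q]\cap[0,b_q]$ divided by $b_q$, with $w_q=0$ for $q>H$. By (6), the expectation in (b) equals $\mathbb E\sum_qw_qS_{q-1}$.

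We have $\sum_qw_q\le1$. Indeed, if $q^*$ is the last index with $w_{q^*}>0$, then the lengths sum to at most $b_{q^*}$, and each is divided by a number that is at least $b_{q^*}$. Since $w_q$ is $\mathcal H_{q-1}$-measurable, the process
$$\sum_{q\le k}w_qS_{q-1}+\Big(1-\sum_{q\le k}w_q\Big)S_k$$
is a supermartingale starting at $S_0$. Taking expectations at $k=T$ proves (b). ∎

***Proof*** *(Theorem 1).* For (2), take $\varphi(s,\theta)=\mathbf 1\{s\le\theta\}/\theta$. By (7), $\varphi(s_i,\theta_i)\le1/\tau_{d+i}$. Lemma 2(a) bounds its expectation by $L/(N-2T+i)$, and Lemma 1 gives (2).

For (1), put $\rho=\sqrt e$ and take $\varphi(s,\theta)=(2/s)\mathbf 1\{s\le\theta\le\rho s\}$. This satisfies the conditions of Lemma 1. Since $d\ge0$ and $\ell$ is nonincreasing, (7) gives
$$\varphi(s_i,\theta_i)\le\frac2{s_i}\,\mathbf 1\{\tau_{i+\ell(\rho s_i)}\le\rho s_i\}.$$
Define integers $k_i$ by $\rho^{k_i}\le s_i<\rho^{k_i+1}$. List the indices with even $k_i$ in decreasing order of $k_i$, breaking ties by increasing $i$.

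Suppose that $i$ is in position $q$. Any earlier entry $i'$ has either $i'<i$ or $k_{i'}\ge k_i+2$, and in the second case $s_{i'}>\rho s_i$. Hence $q\le i+\ell(\rho s_i)$. Set $b_q=\rho^{k_i+2}$. This sequence is nonincreasing and satisfies $\rho s_i<b_q\le es_i$. Therefore
$$\varphi(s_i,\theta_i)\le\frac{2e}{b_q}\,\mathbf 1\{\tau_q\le b_q\}.$$
By Lemma 2(b), these indices contribute at most $2eL$ in expectation. The same holds for odd $k_i$, and Lemma 1 gives (1).

Finally, the sum in (2) is at most $\ln2$ when $N=3T$, and at most $21T/N$ when $N\ge2.1T$. When $N<2.1T$, we have $4e<23T/N$. ∎

**Approximate scores.** Suppose that PTS uses $\mathcal F^x_n$-measurable scores in $[R_x(n),\kappa R_x(n)]$, and run the clocks at these rates. Lemma 1 is unchanged, because it only needs the rates to be at least $R_x(n)$. In Lemma 2 the total rate is at most $\kappa S_k$, so both bounds are multiplied by $\kappa$.

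## B Proof of Theorem 2

Take $\omega\equiv1$, and let TS break ties toward the smallest action.

**Part 1.** There are $T$ tasks, and $\mathcal A=\{0,\dots,T-1\}$. Each task is independently *active* with probability $\delta$. An inactive task has reward $0$ everywhere. An active task has reward $0$ at one target action and $-1/\delta$ elsewhere. For ordinary tasks the target is $0$. For one special task $y$, it is uniform on $\{1,\dots,T-1\}$.

Before their first evaluations, all tasks have the same regret distribution, with mean $1$. An ordinary task has regret $0$ after one evaluation. The special task has regret $0$ after at most $T$ evaluations, since once it is known to be active, TS tries the remaining targets in random order.

A competitor can evaluate $y$ first. If the reward is $0$, it evaluates each other task once. Otherwise it stays with $y$. Thus $\mathrm{OPT}_T\le\delta(T-1)$.

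Now run $\pi$ with all tasks ordinary. Some task is left unevaluated in the first $\min(N,T-1)$ rounds, so there is a fixed task for which this has probability at least $1/T$. Make that task $y$. The run is unchanged until $y$ is first evaluated. So on an event of probability at least $1/T$, independent of its data, $y$ receives at most $T-1$ evaluations.

With probability $\delta(1-\delta)/(T-1)$, task $y$ is active, TS first plays $0$, and the target is the last candidate tried. In that case $T-1$ evaluations leave regret $1/\delta$. Hence
$$L_N(\pi)\ge\frac{1-\delta}{T(T-1)}.$$
Taking $\delta$ small proves the claim.

**Part 2.** There are $K=\lceil2N/T\rceil$ tasks and $M$ actions. Each reward function is the indicator of one target. The target is uniform on all $M$ actions for ordinary tasks, and uniform on the first $T$ actions for a special task $y$. TS tries candidates in random order, and a task's regret is exactly $1$ until its target is evaluated. Thus $\mathrm{OPT}_T\le K-1<2N/T$.

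Run $\pi$ while reporting that all regrets equal $1$, and choose $y$ to be a task receiving at most $N/K$ evaluations in expectation. The real run agrees with this run until a target is found. Except with probability at most $KN/M$, no ordinary target lies within the first $N$ evaluations of its task. The special target lies within the evaluations allotted to $y$ with probability at most $N/(KT)\le1/2$. Therefore
$$L_N(\pi)\ge K-\tfrac12-K^2N/M.$$
For large $M$, this exceeds $(1+T/(4N))(K-1)$. ∎

## C Proofs of Theorems 3 and 4

***Proof*** *(Theorem 3).* Let $\mathcal A=\{1,\dots,M\}$. The values $f(1,a)$ are independent centered Gaussians with variance $9/(2\ln M)$. For $x\ge2$, let $f(x,a)=(-1)^a\xi_x$ with independent standard Gaussians $\xi_x$.

One evaluation reveals $\xi_x$, so TS solves each task $x\ge2$ in two evaluations. On task 1, the expected maximum is at most $3$ and the first evaluation has mean $0$. Hence $L_{2K}(\mathrm{RR})\le3$.

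Now fix $N$ and let $M\to\infty$. Each new value observed on task 1 is independent of the past, and its variance tends to $0$. In each posterior draw, the maximum over the unevaluated actions of task 1 tends to $3$ in probability. So with probability tending to one, the sampled regret of task 1 exceeds $2$ in every round.

After initialization, the true and sampled regrets of a task $x\ge2$ both equal $2\max(\zeta_x,0)$ for a standard Gaussian $\zeta_x$. On the event above, the tasks with $\zeta_x<1$ are never selected again. Thus
$$\liminf_{M\to\infty}L_N(\mathrm{MTS})\ge(K-1)\,\mathbb E\big[2\zeta\,\mathbf 1\{0<\zeta<1\}\big]=(K-1)\frac{2(1-e^{-1/2})}{\sqrt{2\pi}}>0.31\,(K-1).$$
Any sufficiently large $M$ will do. ∎

***Proof*** *(Theorem 4).* Fix $N\ge K$ and let $|\mathcal A|\to\infty$. The true and sampled maxima tend to $0$, and each sampled maximizer is a new action with probability tending to one. Ties between regrets have probability zero. By bounded convergence, it suffices to study the limiting process. There each evaluation of $x$ is a fresh draw of $c_xU^\alpha$, the regret of $x$ is its smallest draw, and MTS selects the task with the largest regret.

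Let $G$ be the largest regret after $N$ rounds, and let $\nu_x(g)$ be the index of the first draw of $x$ that is at most $g$. The $\nu_x(g)$ are independent geometric variables with success probabilities $\min\{1,(g/c_x)^{1/\alpha}\}$. MTS works on a task with regret above $g$ whenever one exists, so
$$\{G>g\}=\Big\{\sum_x\nu_x(g)>N\Big\}.$$
At $g=(u/N)^\alpha$, the probability of this event tends to $\mathbb P(\sum_xc_x^{1/\alpha}Z_x>u)$. By a union bound, it is at most $K\exp\big(-u/(2K\max_xc_x^{1/\alpha})\big)$. Hence
$$N^\alpha\,\mathbb EG\to\mathbb E\Big[\Big(\sum_xc_x^{1/\alpha}Z_x\Big)^\alpha\Big],$$
and $\mathbb P(G>\min_xc_x)$ is exponentially small in $N$.

For the remaining tasks we use an observation familiar from nested sampling [Skilling, 2006]. Fix $x$ and $n\ge1$, condition on all draws of $x$, and let $g$ be its regret after $n$ draws. Almost surely, $x$ finishes as the worst task with $n$ evaluations if and only if $\sum_{y\ne x}\nu_y(g)=N-n$. In that case, the final regret of each $y\ne x$ is its draw number $\nu_y(g)$. This draw is independent of all the waiting times and has mean $\min(g,c_y)/(1+\alpha)$. Summing over $x$ and $n$ gives
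$$L_N(\mathrm{MTS})=\Big(1+\frac{K-1}{1+\alpha}\Big)\mathbb EG+o(N^{-\alpha}).$$
The minimum of $n$ uniform variables has $\alpha$th moment $\Gamma(1+\alpha)\,n!/\Gamma(n+1+\alpha)$. So $L_N(\mathrm{RR})\sim\Gamma(1+\alpha)(K/N)^\alpha\sum_xc_x$, which proves (3).

If $\alpha\ge1$, Minkowski's inequality and convexity give
$$\mathbb E\Big[\Big(\sum_xc_x^{1/\alpha}Z_x\Big)^\alpha\Big]\le\Gamma(1+\alpha)\Big(\sum_xc_x^{1/\alpha}\Big)^\alpha\le\Gamma(1+\alpha)K^{\alpha-1}\sum_xc_x.$$
Thus (3) is at most $(K+\alpha)/((1+\alpha)K)<1$.

If $\alpha<1$, subadditivity of $u\mapsto u^\alpha$ shows that the second factor in (3) is at most $1$. It tends to $1$ as $c\to(1,0,\dots,0)$. ∎

## D Proof of Theorem 5

Let $R_{x,t}$ be the posterior expected risk-neutral regret of $x$ after $t$ rounds, and let $S_t=\sum_xR_{x,t}$. As in Section 3.1, $S_t$ is a supermartingale. Write $\mu_t$ and $v_t$ for the posterior mean and variance.

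We first bound the regret of one task by a standard argument [Russo and Van Roy, 2014, Russo and Zou, 2016]. Let $a^*$ maximize $f(x,\cdot)$, with the same tie-breaking as TS, and let $p_a$ be the posterior probability that $a^*=a$. If $\zeta$ is standard Gaussian and $E$ is an event of probability $p>0$, Jensen's inequality applied to $e^{\lambda\zeta}$ gives $\mathbb E[\zeta\mid E]\le\sqrt{2\ln(1/p)}$. Hence
$$R_{x,t}\le\omega(x)\,\mathbb E_t\big[f(x,a^*)-\mu_t(x,a^*)\big]\le\omega(x)\sum_ap_a\sqrt{2v_t(x,a)\ln(1/p_a)}.$$
By Cauchy–Schwarz,
$$R_{x,t}^2\le2\omega(x)^2\ln|\mathcal A|\sum_ap_av_t(x,a).$$

PTS selects $(x,a)$ with probability $p_aR_{x,t}/S_t$ when $S_t>0$. Define
$$V_x=\mathbb E\sum_{t<N}\mathbf 1\{x_{t+1}=x\}\,v_t(x,a_{t+1}).$$
With the convention $0/0=0$, we obtain
$$\sum_{t<N}\mathbb E\big[R_{x,t}^3/S_t\big]\le2\omega(x)^2\ln|\mathcal A|\;V_x.$$
Since $S_t^{2/3}=\sum_xR_{x,t}S_t^{-1/3}$, Minkowski's inequality for the norm $(\sum_{t<N}\mathbb E|\cdot|^3)^{1/3}$ gives
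$$N\,L_N(\mathrm{PTS})^2\le\sum_{t<N}\mathbb ES_t^2\le2\ln|\mathcal A|\Big(\sum_x\omega(x)^{2/3}V_x^{1/3}\Big)^3.\tag{8}$$

Now fix a block $B$. Discarding the observations outside $B$ can only increase posterior variances. For any fixed query sequence with successive posterior variances $u_k$, the information gain is $\frac12\sum_k\ln(1+\sigma_\epsilon^{-2}u_k)$ [Srinivas et al., 2010, Lemma 5.3]. Also, $u\ln(1+\sigma_\epsilon^{-2})\le\ln(1+\sigma_\epsilon^{-2}u)$ on $[0,1]$. Posterior variances depend only on the query locations, so these facts apply to each realized sequence of queries in $B$. They give
$$\sum_{x\in B}V_x\le\frac{2\gamma_N(B)}{\ln(1+\sigma_\epsilon^{-2})}.$$
Hölder's inequality gives
$$\sum_{x\in B}\omega(x)^{2/3}V_x^{1/3}\le\omega(B)^{2/3}\Big(\sum_{x\in B}V_x\Big)^{1/3}.$$
Summing over the blocks of any partition and substituting into (8) proves the theorem. ∎
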